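# Training Deep Linear Graph Neural Networks with Shared Weights Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph neural networks (GNNs) are a standard test case for the theory of GNN training. Awasthi, Das and Gollapudi gave an $O(\log(1/\epsilon))$ iteration bound for gradient descent with Gaussian features. Their bound assumes that the labels come from a linear GNN whose two shared weight matrices are symmetric positive definite. We show that, unless P = NP, no efficient training algorithm can drop this assumption on the weights.

Fix any depth $L\ge2$ and any graph with at least three main eigenvalues, such as a triangle with a pendant edge. Given a complete description of noiseless data from a well-conditioned linear GNN of width $r$, it is NP-hard to find a network of the same width with loss below an inverse polynomial in $r$. If the output weights are symmetric or have bounded norm, it is NP-hard even to reach a small constant fraction of the loss of the zero network.

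For even $L$ the generating network can be taken symmetric. This yields a dichotomy for symmetric generating networks: training is NP-hard when the depth is even and there are at least three main eigenvalues, and takes polynomial time otherwise.

## 1 Introduction

Much of our understanding of nonconvex training comes from linear networks. Their loss surfaces have no suboptimal local minima [Kawaguchi, 2016], and suitably initialized gradient descent converges geometrically [Bartlett et al., 2018, Arora et al., 2019].

The theory of GNNs has taken the same route. Xu et al. [2021] and Patel et al. [2025] prove convergence for linear GNNs with a separate matrix in each round. Awasthi et al. [2021] study a model in which all rounds share two matrices, one for a node's own embedding and one for the sum over its neighbors. Their guarantee requires a generating network, or *teacher*, with symmetric positive definite weights. They ask about agnostic guarantees and, in their ReLU model, about over-parameterization.

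Negative eigenvalues are known to obstruct gradient descent from the identity, even in feed-forward linear networks [Bartlett et al., 2018]. There the obstruction belongs to the algorithm, since linear algebra still finds an optimal network. We prove that for linear GNNs with shared weights it belongs to the problem.

The graph enters the loss only through its *main eigenvalues*, those whose eigenspaces are not orthogonal to the all-ones vector. Each one asks the trained network, or *student*, for an $L$-th root of a given matrix. With at most two main eigenvalues, the roots can be chosen independently. With three, they must obey a linear relation, and we show that this relation can encode satisfiability. At depth two the core statement is simple: *given the squares of two symmetric matrices and the square of their sum, it is NP-hard to find two matrices consistent with these data.*

Section 2 defines the problem. Section 3 proves hardness. Section 4 gives the complementary algorithms and treats wider students. Section 5 lists open questions. The closest work is discussed in Section 3, and further work in Appendix A.

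## 2 Preliminaries

Let $G$ be an undirected graph on $n$ nodes with adjacency matrix $A$. The node features are the columns of $X\in\mathbb R^{r\times n}$, whose entries are independent standard Gaussians. The linear GNN of Awasthi et al. with weights $W=(W_1,W_2)$, each in $\mathbb R^{r\times r}$, computes

$$X^{(0)}=X,\qquad X^{(\ell)}=W_1X^{(\ell-1)}+W_2X^{(\ell-1)}A,\qquad \hat y=X^{(L)}\mathbf 1 .$$

A *target* is a matrix polynomial $P(\lambda)=\sum_{j=0}^LP_j\lambda^j$. It defines the labels and the loss

$$y=\sum_jP_jXA^j\mathbf 1,\qquad \mathcal L(W)=\tfrac12\,\mathbb E\|\hat y-y\|^2 .$$

A teacher $W^*$ *realizes* $P$ if $P(\lambda)=(W_1^*+\lambda W_2^*)^L$, in which case $y$ is its output. A network is *symmetric* if both of its matrices are.

**Definition 1** (see Rowlinson [2007]). Let $u_\lambda$ be the projection of $\mathbf 1$ onto the $\lambda$-eigenspace of $A$. The eigenvalue $\lambda$ is *main* if $u_\lambda\ne0$.

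Regular graphs have one main eigenvalue. There are at least three exactly when $\mathbf 1,A\mathbf 1,A^2\mathbf 1$ are linearly independent. For a triangle with a pendant edge these vectors are $(1,1,1,1)$, $(3,2,2,1)$ and $(5,5,5,3)$, which are independent. In a uniformly random graph, all $n$ eigenvalues are distinct and main with probability tending to one [O'Rourke and Touri, 2016].

Throughout, $G$ and $L$ are fixed and $r$ grows. The training algorithm receives $P_0,\dots,P_L$, so it can draw samples and evaluate the population loss and its derivatives exactly. Inputs and outputs lie in the fixed real number field generated by the eigenvalues of $A$, where arithmetic and comparisons take polynomial time. For a graph with integer spectrum this field is $\mathbb Q$.

The letters $c,C$ denote positive constants that depend only on $G$ and $L$ and may change between occurrences. We write $\|\cdot\|$ for the operator norm and set $\beta(W)=1+\|W_1\|+\|W_2\|$. We repeatedly use

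$$\|Y^L-Z^L\|_F\le L\max(\|Y\|,\|Z\|)^{L-1}\|Y-Z\|_F. \tag{1}$$

Two published theorems enter the proof.

**PCP theorem** [Arora and Safra, 1998, Arora et al., 1998]. There are $\gamma>0$ and a polynomial-time map on 3CNF formulas with the following property. Satisfiable formulas stay satisfiable. Unsatisfiable formulas become formulas in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

**Property (T)** [Kazhdan, 1967; see Bekka et al., 2008]. There is an absolute constant $C_0$ such that, in every finite-dimensional orthogonal representation $\pi$ of $SL_3(\mathbb Z)$, every vector $v$ is within $C_0\max_\Gamma\|\pi(\Gamma)v-v\|$ of the fixed subspace. Here $\Gamma$ ranges over the six elementary matrices $I+e_ie_j^\top$, $i\ne j$.

## 3 Linear GNNs with three main eigenvalues

**Theorem 1.** *Let $L\ge2$ and let $G$ have at least three main eigenvalues. There are two polynomial-time maps from 3CNF formulas to targets with the following properties.*

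*If the formula is satisfiable, each target is realized by a teacher with $\beta(W^*)\le C$. For every main eigenvalue $\lambda$, the singular values of $W_1^*+\lambda W_2^*$ lie in $[c,C]$. If $L$ is even, the teacher is symmetric.*

*If the formula is unsatisfiable, then:*

*(a) for the first target, every student has $\mathcal L(W)\ge c\,r\,\beta(W)^{-2L}$, and every symmetric student has $\mathcal L(W)\ge c\,r$;*

*(b) for the second target, every student has $\mathcal L(W)\ge c\,r^{-4L-2}$.*

Suppose an algorithm beats one of these bounds in polynomial time on all such realizable targets. Running it for its allotted time and evaluating its output then decides satisfiability. The zero network has loss $\Theta(r)$ on these targets, so (a) is a constant relative gap.

The theorem applies directly to gradient descent. For a symmetric target, the gradient at a symmetric student is symmetric, so iterates started at the identity remain symmetric. Hence, for even $L$ and unless P = NP, no polynomial-time choice of step sizes or momentum always brings the loss below $cr$.

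Part (b) also answers the agnostic question of Awasthi et al. for linear GNNs, when OPT is taken over all networks of width $r$. If $f(0)=0$, then finding a network of that width with loss at most $f(\mathrm{OPT})+\epsilon$ is NP-hard for inverse polynomial $\epsilon$.

The closest hardness results we know need a nonlinearity or a constraint on the entries of the matrices. Kiani et al. [2024] prove NP-hardness of fitting ReLU GNNs to worst-case data. Le et al. [2023] prove NP-hardness of linear factorization with a sparsity pattern supplied in the input, at inverse polynomial accuracy and without realizability. Bausch and Cubitt [2016] prove it for entrywise nonnegative square roots. Theorem 1 has linear activations, dense weights, a fixed graph and noiseless Gaussian data. We know of no earlier hardness result for training linear GNNs.

The proof first establishes hardness for a single matrix root under a linear constraint. It then hides that constraint in the eigenvectors of the target. The lemmas are proved in Appendix B.

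### 3.1 A spectral expression for the loss

**Lemma 1.** *With the sum taken over the main eigenvalues,*

$$\mathcal L(W)=\frac12\sum_\lambda\|u_\lambda\|^2\,\big\|(W_1+\lambda W_2)^L-P(\lambda)\big\|_F^2. \tag{2}$$

For regular graphs this is Lemma 10 of Awasthi et al. For irregular graphs their Eq. (46) uses node degrees in place of eigenvalues, which is not exact in general. For example, at $L=2$ the coefficient of $W_2^2x_i$ in the output is $\sum_{j\in N(i)}d_j$ rather than $d_i^2$. Our proof uses only the form of (2), so it also covers their expression whenever there are three distinct degrees.

### 3.2 A constrained root problem

Let $g=2L+24$. Let $\eta\in(0,1]$ be the rational constant, depending only on $L$, that is fixed in Lemma 3 below.

A *root instance* of size $N$ consists of a rational $N\times N$ matrix $T$ with singular values in $[1,1+\eta]$ and a map

$$\Phi(S)=\sum_{t=1}^g(-1)^tV_t^\top SV_t ,$$

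where the $V_t$ are rational matrices with $\|V_t\|\le1$. A *good solution* is a real matrix $S$ with $S^L=T$, $\Phi(S)=0$ and singular values in $[1,2]$, which is symmetric if $L$ is even. For $\beta\ge1$ put

$$\mathrm{err}_\beta=\min_{\|S\|\le\beta}\Big(\|S^L-T\|_F+\beta^{L-1}\|\Phi(S)\|_F\Big).$$

**Lemma 2.** *There are two polynomial-time maps from 3CNF formulas to root instances. Both send satisfiable formulas to instances with a good solution. For an unsatisfiable formula and every $\beta\ge1$:*

*(a) the first instance has $\mathrm{err}_\beta\ge c\sqrt N$;*

*(b) the second has $\mathrm{err}_\beta\ge c/(N\beta^L)$, and its matrix $T$ is normal with $N$ eigenvalues at mutual distance at least $c/N$.*

The difficulty in (a) is that $S$ may mix the coordinates of different Boolean variables. Property (T) rules this out using only a constant number of terms in $\Phi$.

### 3.3 Encoding the constraint

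We split $\mathbb R^{2g+3}$ into a *head* $\mathbb R^2\otimes\mathbb R^g$ and a *tail* with standard basis $h_1,h_2,h_3$. Let

$$\kappa=\mathrm{diag}\big((-1)^tt^2\big)_{t\le g},\qquad w=(1,0)^\top\otimes\mathbf 1_g .$$

For $z=(a,b)=(\cos\theta,\sin\theta)$ and a small $\delta>0$, define

$$R_\theta=\begin{pmatrix}a-b&a+b\\a+b&b-a\end{pmatrix},\qquad 
\Lambda(z)=4g^2(a+b)\,\mathrm{diag}(1,2,3)+\begin{pmatrix}0&a&0\\a&0&b\\0&b&0\end{pmatrix},$$

$$B(z)=\begin{pmatrix}R_\theta\otimes\kappa&\delta\,wh_1^\top\\ \delta\,h_1w^\top&\Lambda(z)\end{pmatrix}.$$

The three *test points* are $z_1=(1,0)$, $z_2=(0,1)$ and $z_3=(\frac35,\frac45)$, with angles $\theta_k$. They satisfy $\sum_k\alpha_kz_k=0$ for $\alpha=(\frac35,\frac45,-1)$. Write $B_k=B(z_k)$.

**Lemma 3.** *There are rational $\delta>0$ and $\eta\in(0,1]$, depending only on $L$, such that:*

1. *For $a,b\ge0$, the singular values of $B(z)$ lie in $[\frac12,C]$.*
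2. *The $2g+3$ eigenvalues of each $B_k$ have distinct absolute values. Any two with $|\nu|<|\nu'|$ satisfy $|\nu'|^L\ge(1+2\eta)|\nu|^L$.*
3. *Let $\mathcal V(k,i)=\mathrm{span}\{B_k^jh_i:j\ge0\}$. Then $\mathcal V(3,3)$ is the whole space, while $\mathcal V(1,2)$ and $\mathcal V(2,1)$ both contain the head and $h_1$.*

Given a root instance, stack the matrices $V_t/t$ vertically into a matrix $V$. Let $\Pi$ be the orthogonal projection onto its column space, and set

$$K_S=\Pi(\kappa\otimes S)\Pi .$$

Since $V^\top(\kappa\otimes S)V=\Phi(S)$ and $\|V\|^2\le\sum_t t^{-2}<2$, we have

$$K_S=0\iff\Phi(S)=0,\qquad \|\Phi(S)\|_F\le2\|K_S\|_F. \tag{3}$$

The width of our network is $r=(2g+3)N$. With $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, define the orthogonal matrices

$$Q(z)=aI+b\,J\otimes(2\Pi-I),\qquad U(z)=Q(z)\oplus I_{3N},$$

and put

$$F_S(z)=U(z)\big(B(z)\otimes S\big)U(z)^\top,\qquad H(z)=U(z)\big(B(z)^L\otimes T\big)U(z)^\top .$$

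If $S^L=T$, then $F_S(z)^L=H(z)$. The reduction can compute $H$ without knowing $S$. The next lemma shows how the constraint on $S$ becomes linearity of $F_S$.

**Lemma 4.** *On the unit circle, $F_S(z)$ is a homogeneous linear function of $z$ plus the term $(R_{3\theta}\otimes K_S)\oplus0$. Moreover, $\bar R=\sum_k\alpha_kR_{3\theta_k}$ is a nonzero symmetric matrix of trace zero.*

### 3.4 Decoding a student

A student need not use roots of the form $F_S(z_k)$. Nevertheless, any three approximate roots that obey the linear relation yield an approximate solution of the root instance. The loss in accuracy does not depend on the dimension.

**Lemma 5.** *Let $\beta\ge1$. Suppose real matrices $M_1,M_2,M_3$ satisfy*

$$\|M_k\|\le\beta,\qquad\|M_k^L-H(z_k)\|_F\le\varepsilon,\qquad\Big\|\sum_k\alpha_kM_k\Big\|_F\le\varepsilon .$$

*Then $\mathrm{err}_\beta\le C\beta^L\varepsilon$.*

Two ways of removing the norm bound are given by the following lemma.

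**Lemma 6.** *Let $M,H\in\mathbb R^{r\times r}$ satisfy $\|M^L-H\|_F\le\varepsilon$ and $\|H\|\le\beta_0^L$, where $\beta_0\ge1$.*

*(a) Suppose $M$ is symmetric, and obtain $M'$ by clipping its eigenvalues to $[-\beta_0,\beta_0]$. Then $\|M-M'\|_F\le\varepsilon$ and $\|M'^L-H\|_F\le2\varepsilon$.*

*(b) Suppose $H$ is normal with $r$ eigenvalues at mutual distance at least $\gamma\in(0,1]$, and $\varepsilon\le\gamma/4$. Then $\|M\|\le4\beta_0r$.*

### 3.5 Combining the pieces

*Proof of Theorem 1.* Let $\lambda_1$ and $\lambda_2$ be the smallest and largest main eigenvalues, and let $\lambda_3$ be another one. Set

$$z(\lambda)=\Big(\frac35\cdot\frac{\lambda_2-\lambda}{\lambda_2-\lambda_3},\ \frac45\cdot\frac{\lambda-\lambda_1}{\lambda_3-\lambda_1}\Big).$$

Then $z(\lambda_k)=\rho_kz_k$ with $\rho_k>0$. Every main eigenvalue is sent to a nonzero point of the closed positive quadrant.

Fix $L+1$ rational points on the unit quarter circle, including the test points. Take either instance from Lemma 2. Let $\tilde H$ be the unique homogeneous matrix polynomial of degree $L$ in two variables that agrees with $H$ at these points. The target is

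$$P(\lambda)=\tilde H(z(\lambda)).$$

It is computable in polynomial time, because $\Pi$ is obtained by rational linear algebra.

*Satisfiable formulas.* Let $S$ be a good solution. By (3) and Lemma 4, $F_S$ extends to a linear map $\tilde F$ on $\mathbb R^2$. Uniqueness of interpolation gives $\tilde H=\tilde F^L$. Hence $P$ is realized by the teacher defined by

$$W_1^*+\lambda W_2^*=\tilde F(z(\lambda)).$$

This teacher is symmetric if $S$ is. The bounds on its norm and singular values follow from Lemma 3(1), since $U(z)$ is orthogonal.

*Unsatisfiable formulas.* Given a student, put $M_k=(W_1+\lambda_kW_2)/\rho_k$. The two coordinates of $z(\lambda)$ form a basis of the affine functions of $\lambda$. Thus $W_1+\lambda W_2$ is a linear function of $z(\lambda)$, and $\sum_k\alpha_kM_k=0$. By Lemma 1,

$$\|M_k^L-H(z_k)\|_F\le\varepsilon:=C\sqrt{\mathcal L(W)} .$$

We also have $\|M_k\|\le C\beta(W)$ and $\|H(z_k)\|\le C$.

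For the first instance, Lemmas 2(a) and 5 give $c\sqrt N\le C\beta(W)^L\varepsilon$. This is the first claim of (a). If the student is symmetric, clip each $M_k$ using Lemma 6(a). The clipped matrices satisfy the hypotheses of Lemma 5 with a constant $\beta$ and error $3\varepsilon$. This gives $\varepsilon\ge c\sqrt N$, the second claim.

For the second instance, $H(z_k)$ is orthogonally similar to $B_k^L\otimes T$. By Lemmas 2(b) and 3(2), it is normal with eigenvalues at mutual distance at least $c/N$. Lemma 6(b) shows that either $\varepsilon\ge c/N$, or $\|M_k\|\le Cr$ for all $k$. In the latter case, Lemmas 2(b) and 5 with $\beta=Cr$ give $\varepsilon\ge c\,r^{-2L-1}$. In both cases (b) follows. ∎

## 4 Tractable cases and wider students

For symmetric teachers, Theorem 1 covers every hard case.

**Theorem 2.** *Suppose $P$ is realized by a symmetric teacher. A student with loss at most $\epsilon$ can be found in time polynomial in the input length and $\log(1/\epsilon)$ if any of the following holds:*

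1. *$L$ is odd;*
2. *$G$ has at most two main eigenvalues;*
3. *both teacher matrices are positive semidefinite.*

These algorithms are spectral, and we make no claim about gradient descent in these cases. They use only the values of $P$ at the main eigenvalues, which the data distribution determines.

Assuming P ≠ NP, the complexity of training on a graph with at least three main eigenvalues is therefore as follows.

| Teacher | $L\ge2$ even | $L\ge3$ odd |
|---|---|---|
| Symmetric positive definite | polynomial | polynomial |
| Symmetric | NP-hard | polynomial |
| General | NP-hard | NP-hard |

The constant gap in Theorem 1(a) also limits mild over-parameterization. A student with $r'$ *extra channels* has width $r+r'$, receives features padded with zeros, and reports its first $r$ output coordinates.

**Theorem 3.** *In the setting of Theorem 1, for each constant $\beta\ge1$ there is $c_\beta>0$ with the following property. On the first target of an unsatisfiable formula, every student with $\beta(W)\le\beta$ and at most $c_\beta r$ extra channels has loss at least $c_\beta r$.*

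*Conversely, every target is fitted exactly by an explicit student with $(2L-2)r$ extra channels and $\beta(W)\le C(1+\max_j\|P_j\|)$.*

Thus, unless P = NP, training bounded-norm students on our hard targets requires $\Theta(r)$ extra channels. Both theorems are proved in Appendix C.

## 5 Conclusions

On every graph with at least three main eigenvalues, and at every depth $L\ge2$, a polynomial-time guarantee for shared-weight linear GNNs must restrict the teacher or enlarge the student, unless P = NP. The hardness is worst-case and concerns fitting this architecture. The labels are linear in $X$, so unrestricted linear regression predicts them easily.

Three questions remain open. We do not know whether the constant gap holds for students that are both nonsymmetric and unbounded. The constants in Theorem 3 do not match. Finally, our instances have no positive definite solution, so the agnostic problem with positive definite comparators is not settled here.

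## A Related Work

**Lower bounds for training.** Shamir [2019] shows that gradient descent on scalar deep linear networks can take time exponential in the depth. That bound concerns one algorithm and growing depth, whereas ours concerns all efficient algorithms at each fixed depth. Kiani et al. [2024] also prove statistical query lower bounds for ReLU GNNs. Those bounds apply to improper learners, and they depend on the nonlinearity.

**Sources of the techniques.** Encoding Boolean variables in the branches of a matrix function is due to Cubitt et al. [2012] and Bausch and Cubitt [2016]. The latter also separate eigenvalues by small rescalings, as we do in Lemma 2(b). For diagonal $S$, the constraint $\Phi(S)=0$ resembles the signing problem of Spielman and Zhang [2022]. Applying a group's spectral gap to its conjugation action is the idea behind the expanders of Lubotzky and Zelmanov [2008] and Harrow [2008]. The loop $Q(z)$ is a real form of the projection-valued factors of Uhlenbeck [1989].

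## B Proofs from Section 3

### B.1 The loss

*Proof of Lemma 1.* The recursion gives $X^{(\ell)}u_\lambda=(W_1+\lambda W_2)X^{(\ell-1)}u_\lambda$. Since $\mathbf 1=\sum_\lambda u_\lambda$,

$$\hat y-y=\sum_\lambda\big((W_1+\lambda W_2)^L-P(\lambda)\big)Xu_\lambda .$$

The $u_\lambda$ are orthogonal, so the vectors $Xu_\lambda$ are independent with laws $N(0,\|u_\lambda\|^2I)$. Taking the expected squared norm gives (2). ∎

### B.2 The root problem

Let $(\mathbb F,\tau)=(\mathbb R,1)$ for even $L$ and $(\mathbb C,\mathrm i)$ for odd $L$. Let

$$\Omega=\{s\in\mathbb F:s^L=\tau\},\qquad q=|\Omega|\le L .$$

The elements of $\Omega$ sum to zero. Also,

$$\mathrm{dist}(s,\Omega)\le C|s^L-\tau|\qquad(s\in\mathbb F). \tag{4}$$

For even $L$ this follows from $\big||s|-1\big|\le|s^L-1|$. For odd $L$, factor $s^L-\tau$. Every root except a nearest one is at distance at least $\sin(\pi/L)$ from $s$.

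**Lemma 7.** *A 3CNF formula can be mapped in polynomial time to linear forms $f_1,\dots,f_m$ in unknowns $s_j$. Each form has $2L+10$ slots, and slot $t$ is either empty or contributes $(-1)^t$ times an unknown. If the formula is satisfiable, the forms have a common zero with entries in $\Omega$. Otherwise, $\sum_i|f_i(s)|^2\ge cm$ for every assignment with entries in $\Omega$.*

*Proof.* Apply the PCP theorem. Give each clause $l_1\vee l_2\vee l_3$ two fresh Boolean variables $l_4,l_5$. The unknowns are $o_1,\dots,o_q$, together with $s_{k,l}$ for each literal $l$ and each $2\le k\le q$. For each clause, list the equation $\sum_ko_k=0$ and, for each $k\ge2$, the equations

$$s_{k,l_i}+s_{k,\neg l_i}=o_1+o_k\quad(i\le5),\qquad\sum_{i=1}^5s_{k,l_i}=3o_1+2o_k .$$

Each equation has at most $L+5$ terms per side, counted with multiplicity, so it fits in the slots.

Given a satisfying assignment, set the fresh variables so that exactly three of $l_1,\dots,l_5$ are true. Let $o_1,\dots,o_q$ enumerate $\Omega$. Put $s_{k,l}=o_1$ for true literals and $s_{k,l}=o_k$ for false ones. All equations hold.

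Now suppose the formula is unsatisfiable, and take any values in $\Omega$. If $\sum_ko_k\ne0$, every clause has a violated equation. Otherwise, fix $k$ with $o_k\ne o_1$, and call a variable $x$ true if $s_{k,x}=o_1$.

Suppose all equations of a clause hold. Then $\{s_{k,l_i},s_{k,\neg l_i}\}=\{o_1,o_k\}$ for each $i$. For even $L$ this holds because $\Omega=\{\pm1\}$. For odd $L$ we have $o_1+o_k\ne0$, and two unit complex numbers are determined up to order by their sum when it is nonzero. The last equation now says that exactly three of the five literals are true, so the clause is satisfied.

Hence a constant fraction of the equations is violated. The possible values of a form lie in a finite set depending only on $L$, which gives the bound. ∎

For odd $L$ we identify $\mathbb C^d$ with $\mathbb R^{2d}$. Transposes and norms refer to the real matrices.

*Proof of Lemma 2(a).* **Construction.** By repeating the forms, assume that $m$ is large. Put $D=m^4$, and let $n_j\ge1$ be the number of slots holding $s_j$. Choose distinct primes

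$$p_j\in\big[\sqrt{n_jD},\,2\sqrt{n_jD}\,\big].$$

There are $O(m)$ unknowns, so the prime number theorem allows a greedy choice.

Let $\mathcal P_j$ be the point set of the projective plane over $\mathbb Z/p_j$. Its size $p_j^2+p_j+1$ lies in $[n_jD,8n_jD]$. We work on $\mathbb F^{\mathcal P}$, where $\mathcal P$ is the disjoint union of the $\mathcal P_j$. Its real dimension satisfies $N\le CmD$. Let $T$ be multiplication by $\tau$. Let $\Gamma_1,\dots,\Gamma_6$ be the permutation matrices by which the elementary matrices of $SL_3(\mathbb Z)$ act on $\mathcal P$.

For each slot holding $s_j$, reserve $D$ points of $\mathcal P_j$, using disjoint sets for different slots. Define $E_t:\mathbb F^{[m]\times[D]}\to\mathbb F^{\mathcal P}$ by sending basis vector $(i,d)$ to the $d$-th point reserved for slot $t$ of $f_i$, or to zero if that slot is empty. Let $\Phi$ be the direct sum of the maps

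$$\Phi_0(S)=\sum_{t=1}^{2L+10}(-1)^tE_t^\top SE_t,\qquad -\Gamma^\top S\Gamma+S\quad(\Gamma=T,\Gamma_1,\dots,\Gamma_6).$$

Giving each map its own block of columns puts $\Phi$ in the required form with $g=2L+24$ terms.

**Completeness.** Given a common zero $s$, let $S$ act as $s_j$ on $\mathbb F^{\mathcal P_j}$. Then $S^L=T$, and $S$ commutes with $T$ and every $\Gamma_i$. Also $\Phi_0(S)=\mathrm{diag}(f_i(s))\otimes I_D=0$. So $S$ is a good solution.

**Soundness.** Let $S$ attain $\omega=\mathrm{err}_\beta$. The matrix $S'=\frac12(S+T^\top ST)$ is $\mathbb F$-linear, and $\|S-S'\|_F\le\omega$. Since $T$ commutes with each $\Gamma_i$, we also have $\|S'-\Gamma_i^\top S'\Gamma_i\|_F\le\omega$.

Let $\bar S$ be the average of $S'$ under conjugation by the finite group generated by the $\Gamma_i$. This is the orthogonal projection of $S'$ onto the fixed subspace. Property (T) gives $\|S-\bar S\|_F\le C\omega$, and in fact $\|S-\bar S\|_F\le C\|\Phi(S)\|_F$, because the two bounds above hold with $\|\Phi(S)\|_F$ in place of $\omega$. Averaging also gives $\|\bar S\|\le\beta$. By (1) and the definition of $\omega$,

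$$\|\bar S^L-T\|_F+\|\Phi_0(\bar S)\|_F\le C\omega. \tag{5}$$

For distinct primes $p,p'$, the group $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb Z/p)\times SL_3(\mathbb Z/p')$. This follows from the Chinese remainder theorem, since elementary matrices generate each factor. The action is therefore 2-transitive on each $\mathcal P_j$ and transitive on $\mathcal P_j\times\mathcal P_{j'}$ for $j\ne j'$.

Consequently, each off-diagonal block of $\bar S$ is constant, and each diagonal block is a scalar matrix plus a constant matrix. So $\bar S$ acts as a scalar $s_j\in\mathbb F$ on the zero-sum vectors supported on $\mathcal P_j$. It follows that $\Phi_0(\bar S)$ acts as $f_i(s)$ on the zero-sum vectors supported on $\{i\}\times[D]$. Restricting (5) to these subspaces gives

$$(D-1)\Big(\sum_jn_j|s_j^L-\tau|^2+\sum_i|f_i(s)|^2\Big)\le C\omega^2 .$$

Round each $s_j$ to a nearest $\hat s_j\in\Omega$. By Cauchy–Schwarz and (4),

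$$\sum_i|f_i(\hat s)|^2\le2\sum_i|f_i(s)|^2+C\sum_jn_j|s_j-\hat s_j|^2\le C\omega^2/D .$$

Lemma 7 now yields $\omega^2\ge cmD\ge cN$. ∎

*Proof of Lemma 2(b).* Now let $\mathcal P$ be the set of occupied slots. Define $E_t$ and $\Phi_0$ as above with $D=1$, each slot being its own reserved point. Let $\Gamma$ cyclically permute the slots of each unknown, and put

$$\Psi(S)=\Phi_0(S)\oplus(-\Gamma^\top S\Gamma+S).$$

For $s\in\Omega^{\mathcal P}$, we have $\Psi(\mathrm{diag}\,s)=0$ exactly when $s$ comes from a common zero of the forms. Otherwise its norm is at least $c$, since its entries lie in a fixed finite set.

Choose a rational constant $\eta'>0$ with $(1+\eta')^{2L}\le1+\eta$. Let $\Delta=\mathrm{diag}(1+\eta'p/|\mathcal P|)_{1\le p\le|\mathcal P|}$, and set

$$T=\tau\Delta^{2L},\qquad\Phi(S)=\Psi(\Delta^{-1}S\Delta^{-1}),$$

padded with zero terms. The real matrix $T$ is normal, with simple eigenvalues at mutual distance at least $c/N$. A common zero $s$ gives the good solution $\Delta^2\,\mathrm{diag}\,s$.

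For soundness, let $S$ attain $\omega=\mathrm{err}_\beta$. Since $S$ commutes with $S^L$, we have $\|ST-TS\|_F\le2\beta\omega$. Let $\bar S$ be the diagonal part of $S$ in an orthonormal complex eigenbasis of $T$. Then $\|\bar S\|\le\beta$ and $\|S-\bar S\|_F\le CN\beta\omega$.

The set of eigenprojections of $T$ is closed under complex conjugation, so $\bar S$ is real. It commutes with $T$, and hence equals $\Delta^2\,\mathrm{diag}\,s$ for some $s\in\mathbb F^{\mathcal P}$. By (1) and (4), the rounding $\hat s$ of $s$ satisfies $\|s-\hat s\|_2\le CN\beta^L\omega$. Therefore

$$c\le\|\Psi(\mathrm{diag}\,\hat s)\|_F\le CN\beta^L\omega .\qquad∎$$

### B.3 The encoding

*Proof of Lemma 3.* Let $a,b\ge0$, so that $a+b\ge1$. The matrix $R_\theta\otimes\kappa$ has the simple eigenvalues $\pm\sqrt2\,t^2$. The eigenvalues of $\Lambda(z)$ are within $1$ of $4g^2(a+b)i$ for $i=1,2,3$, so they are simple and exceed $\sqrt2\,g^2$. The coupling between head and tail has norm $\delta\sqrt g$. This proves part 1 for small $\delta$.

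The off-diagonal entry of $R_\theta$ is nonzero, so $w^\top v\ne0$ for every unit eigenvector $v$ of $R_\theta\otimes\kappa$. By second-order perturbation of a simple eigenvalue, the corresponding eigenvalue $\nu$ moves to

$$\nu-\delta^2(w^\top v)^2\,h_1^\top(\Lambda(z)-\nu I)^{-1}h_1+O(\delta^3).$$

Since $\Lambda(z)-\nu I$ is positive definite, every head eigenvalue strictly decreases for small $\delta>0$. Thus $\sqrt2\,t^2$ decreases in absolute value while $-\sqrt2\,t^2$ increases in absolute value. All other absolute values were already distinct. Choosing $\delta$ and then $\eta$ small enough for the three test points proves part 2.

For part 3, note that $w$ is a cyclic vector of $R_\theta\otimes\kappa$, because the spectrum is simple and $w$ is orthogonal to no eigenvector. For a head vector $v$, we have $B_kv\in(R_{\theta_k}\otimes\kappa)v+\mathbb Rh_1$. Hence any $B_k$-invariant subspace that contains $h_1$ and $w$ contains the whole head. The tridiagonal form of $\Lambda$ now gives the claim:

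- under $B_3$, the vector $h_3$ generates $h_2$, $h_1$ and $w$ in turn;
- under $B_1$, the vector $h_2$ generates $h_1$ and $w$;
- under $B_2$, the vector $h_1$ generates $w$. ∎

*Proof of Lemma 4.* The tail block of $F_S(z)$ is $\Lambda(z)\otimes S$. The mixed blocks are $\delta Q(z)(wh_1^\top\otimes S)$ and $\delta(h_1w^\top\otimes S)Q(z)^\top$. All three are linear in $z$.

For the head block, put $\Pi'=I-\Pi$ and $Z=\kappa\otimes S$. Then

$$Q(z)=e^{\theta J}\otimes\Pi+e^{-\theta J}\otimes\Pi' .$$

Since $R_\theta=e^{\theta J}R_0$ and $R_0J=-JR_0$, we have $e^{\phi J}R_\theta e^{-\psi J}=R_{\theta+\phi+\psi}$. The head block is therefore

$$R_{3\theta}\otimes\Pi Z\Pi+R_\theta\otimes(\Pi Z\Pi'+\Pi'Z\Pi)+R_{-\theta}\otimes\Pi'Z\Pi' .$$

The matrices $R_{\pm\theta}$ are linear in $z$, and $\Pi Z\Pi=K_S$. Finally, every $R_\phi$ is symmetric with trace zero, and $\bar R=\big(\sum_k\alpha_ke^{3\theta_kJ}\big)R_0$ is nonzero because

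$$\sum_k\alpha_ke^{3\mathrm i\theta_k}=\frac{192-144\,\mathrm i}{125}\ne0 .\qquad∎$$

### B.4 The decoding

*Proof of Lemma 5.* Write $Y\approx Y'$ for $\|Y-Y'\|_F\le C\beta\varepsilon$. Let $U_k=U(z_k)$ and $\hat M_k=U_k^\top M_kU_k$. We view $r\times r$ matrices as $(2g+3)\times(2g+3)$ arrays of $N\times N$ blocks.

**Step 1: extracting a candidate.** The matrix $\hat M_k$ commutes with its own $L$-th power, so its commutator with $B_k^L\otimes T$ is $\approx0$. In an eigenbasis of $B_k$, let $Z$ be the block of $\hat M_k$ indexed by eigenvalues $\nu\ne\nu'$. The corresponding block of the commutator is $\nu'^LZT-\nu^LTZ$. By Lemma 3 and the bounds on the singular values of $T$, its Frobenius norm is at least $\eta2^{-L}\|Z\|_F$.

Deleting all such blocks leaves a matrix $Y_k\approx\hat M_k$ with $\|Y_k\|\le\beta$. Since $B_k$ has simple spectrum,

$$Y_k\in\mathbb R[B_k]\otimes\mathbb R^{N\times N}.$$

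Let $S$ be the $(h_2,h_3)$ block of $Y_2$, so that $\|S\|\le\beta$. Put $\tilde Y_k=Y_k-B_k\otimes S$, which lies in the same algebra as $Y_k$. The linear relation and Lemma 4 give

$$\sum_k\alpha_kU_k\tilde Y_kU_k^\top\approx-(\bar R\otimes K_S)\oplus0. \tag{6}$$

**Step 2: moving along the tail.** Call column $i$ of $\tilde Y_k$ *clean* if the block column indexed by $h_i$, with its diagonal block removed, is $\approx0$. We use two rules.

(i) If column $i$ is clean for two values of $k$, it is clean for the third. Indeed, the right side of (6) vanishes on the tail columns, and $U_k$ is the identity on the tail and orthogonal on the head.

(ii) If column $i$ of $\tilde Y_k$ is clean with diagonal block $Z$, then $\tilde Y_k\approx I\otimes Z$ on $\mathcal V(k,i)\otimes\mathbb R^N$. Indeed, $\tilde Y_k-I\otimes Z$ commutes with $B_k\otimes I$ and is $\approx0$ on $h_i\otimes\mathbb R^N$. It is therefore $\approx0$ on $B_k^jh_i\otimes\mathbb R^N$ for $j\le2g+2$, and these fixed vectors span $\mathcal V(k,i)$.

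Column 3 of $\tilde Y_1$ is clean because $h_3$ is an eigenvector of $B_1$.

Columns 2 and 3 of $\tilde Y_2$ are also clean. To see this, note that $\mathrm{span}(h_2,h_3)$ is $B_2$-invariant. Polynomials in $B_2$ are symmetric, so the $(h_2,h_3)$ and $(h_3,h_2)$ blocks of $\tilde Y_2$ are equal. Both vanish by the choice of $S$, since $h_2^\top B_2h_3=1$.

We now apply the two rules three times, using Lemma 3(3).

- Column 3 is clean for $k=1,2$, hence for $k=3$. So $\tilde Y_3\approx I\otimes Z_3$ on the whole space, where $\|Z_3\|\le C\beta$.
- Column 2 is clean for $k=2,3$, hence for $k=1$. So $\tilde Y_1\approx I\otimes Z_1$ on the head and on $h_1$.
- Column 1 is clean for $k=1,3$, hence for $k=2$. So $\tilde Y_2\approx I\otimes Z_2$ on the head.

**Step 3: the linear constraint.** The head block of (6) now reads

$$\sum_k\alpha_kQ(z_k)(I_{2g}\otimes Z_k)Q(z_k)^\top\approx-\bar R\otimes K_S .$$

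The left side lies in $\mathrm{span}(I_2,J)\otimes\mathbb R^{gN\times gN}$. The right side is orthogonal to this space, because $\bar R$ is symmetric with trace zero. Since $\bar R\ne0$, we get $K_S\approx0$. By (3), $\|\Phi(S)\|_F\le C\beta\varepsilon$.

**Step 4: the root equation.** We have $\hat M_3\approx B_3\otimes S+I\otimes Z_3$, and both sides have norm at most $C\beta$. Raise them to the $L$-th power using (1) and diagonalize $B_3$. For each of the $2g+3\ge L+1$ distinct eigenvalues $\nu$ of $B_3$, this gives

$$\big\|(\nu S+Z_3)^L-\nu^LT\big\|_F\le C\beta^L\varepsilon .$$

The matrix on the left is a polynomial in $\nu$ of degree at most $L$, whose coefficient of $\nu^L$ is $S^L-T$. Lagrange interpolation at these fixed points gives $\|S^L-T\|_F\le C\beta^L\varepsilon$. Together with Step 3, this proves the lemma. ∎

*Proof of Lemma 6.* (a) Let $v$ be a unit eigenvector of $M$ whose eigenvalue $\xi$ has $|\xi|>\beta_0$. Then

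$$\|(M^L-H)v\|\ge|\xi|^L-\beta_0^L\ge|\xi|-\beta_0 .$$

Summing squares over an orthonormal eigenbasis gives $\|M-M'\|_F\le\|M^L-M'^L\|_F\le\varepsilon$. Both claims follow.

(b) Draw a circle of radius $\gamma/2$ about each eigenvalue of $H$. On these circles the resolvent of $H$ has norm at most $2/\gamma$. Hence the resolvent of $H+t(M^L-H)$ has norm at most $4/\gamma$ there for all $t\in[0,1]$. Each circle therefore encloses exactly one eigenvalue of $M^L$, whose spectral projection has rank one and norm at most $2$.

The matrix $M$ commutes with these $r$ projections, so it is a linear combination of them. Each coefficient $\xi$ satisfies $|\xi|^L\le\beta_0^L+1$, so $|\xi|\le2\beta_0$. Thus $\|M\|\le4\beta_0r$. ∎

## C Proofs from Section 4

*Proof of Theorem 2.* Write $M^*(\lambda)=W_1^*+\lambda W_2^*$. We first describe the algorithms in exact arithmetic.

Suppose there are at most two main eigenvalues. At each one, take the symmetric $L$-th root of $P(\lambda)$, choosing the positive semidefinite root when $L$ is even. Interpolate these roots by an affine function $W_1+\lambda W_2$. By (2), the loss is zero.

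Now suppose there are at least three. If $L$ is odd, the unique symmetric $L$-th root of $P(\lambda)$ is $M^*(\lambda)$, so interpolation at two main eigenvalues recovers the teacher. If $L$ is even, then $P(\lambda)^{2/L}=M^*(\lambda)^2$. Interpolation at three main eigenvalues recovers this quadratic polynomial, whose constant and leading coefficients are $(W_1^*)^2$ and $(W_2^*)^2$. In case 3, their positive semidefinite square roots are the teacher's weights.

It remains to control precision. Each scalar function $f$ used above can be taken to be $|t|^\gamma$ or $\mathrm{sgn}(t)|t|^\gamma$ with fixed $\gamma\in(0,1]$. Thus $|f(t)-f(t')|\le2|t-t'|^\gamma$. For symmetric $Y,Y'$ with orthonormal eigenpairs $(\xi_i,v_i)$ and $(\xi'_j,v'_j)$, Jensen's inequality gives

$$\|f(Y)-f(Y')\|_F^2=\sum_{i,j}|f(\xi_i)-f(\xi_j')|^2\langle v_i,v_j'\rangle^2\le4r\,\|Y-Y'\|_F^{2\gamma}.$$

A symmetric eigendecomposition with backward error $2^{-b}$ can be computed in time polynomial in $b$ and the input length, for example by Jacobi's method [Golub and Van Loan, 2013]. We compose a constant number of such operations on matrices whose norms are at most exponential in the input length. So precision polynomial in the input length and $\log(1/\epsilon)$ suffices. ∎

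*Proof of Theorem 3.* For a wider student, (2) holds with $(W_1+\lambda W_2)^L$ replaced by its leading $r\times r$ block. Obtain $\check W$ by setting the extra rows and columns of $W$ to zero. This changes each weight by a matrix of rank at most $2r'$ and norm at most $2\beta$. By (1) and Theorem 1(a),

$$\sqrt{cr}\,\beta^{-L}\le\sqrt{\mathcal L(\check W)}\le\sqrt{\mathcal L(W)}+C\beta^L\sqrt{r'} .$$

The first claim follows for sufficiently small $c_\beta$.

For the converse, split the state into $2L-1$ blocks of size $r$. These are an input-output block $v_0$ and blocks $v_\ell,v'_\ell$ for $1\le\ell<L$. Let $W_1+\lambda W_2$ perform the simultaneous updates

$$\begin{aligned}
v_\ell&\leftarrow v_{\ell-1}&&(1\le\ell<L),\\
v_1'&\leftarrow(\lambda P_L+P_{L-1})v_0,\\
v'_\ell&\leftarrow\lambda v'_{\ell-1}+P_{L-\ell}v_{\ell-1}&&(2\le\ell<L),\\
v_0&\leftarrow\lambda v'_{L-1}+P_0v_{L-1}.
\end{aligned}$$

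These updates are affine in $\lambda$ and carry out Horner's rule. Starting from $v_0=x$ with all other blocks zero, $L$ steps give $v_0=P(\lambda)x$. The loss is therefore zero. The weights consist of a constant number of blocks, each equal to $0$, $I$ or some $P_j$, which gives the norm bound. ∎
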